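# An incomplete LU splitting method with right-hand-side pivoting for linear complementarity problems of $H_+$-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** The preconditioner of Yu, Yuan and Zhang for the linear complementarity problem (LCP) is modelled on a partial Gaussian elimination whose pivots are selected by the vector $q$. We ask whether such an elimination can be continued into an incomplete LU (ILU) factorization that serves the LCP as it serves a linear system. For any $H_+$-matrix $A$, given $d>0$ with $\langle A\rangle d>0$, we construct an iteration that chooses its pivots during the factorization and solves each complementarity subproblem by one back substitution. It converges for every dropping rule, every $q$ and every nonnegative initial vector. From the first step, its errors are bounded componentwise by those of a linear ILU iteration for $\langle A\rangle$ with the same pivots and dropped positions. With fill level $\ell$, the convergence factor is at most $\rho_J^{\ell+2}$, where $\rho_J$ is the Jacobi spectral radius of $\langle A\rangle$. In contrast, for each $\ell$ there is a strictly diagonally dominant matrix on which the classical splitting method with a level-$\ell$ factorization, in any fixed pivot order, diverges for some $q<0$.

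**Keywords:** linear complementarity problem; preconditioner; incomplete LU factorization; $H_+$-matrix; comparison theorem

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(A,q)$ asks for a vector $z$ with

$$z\ge0,\qquad w:=Az+q\ge0,\qquad z^\top w=0.\tag{1.1}$$

Large sparse instances come from obstacle problems, contact mechanics and option pricing. Many iterations for them derive from the following framework [1].

**Method 1.1 (Splitting method).** *Let $A=M-N$. Given $z^0\ge0$, take $z^{k+1}$ to be a solution of LCP$(M,\,q-Nz^k)$ for $k=0,1,2,\dots$*

The modulus-based matrix splitting (MMS) method of Bai [2] and the new modulus-based (NMMS) method of Wu and Li [3] replace this subproblem by a linear system with matrix $\Omega+M$, where $\Omega$ is positive diagonal. For $H_+$-matrices, the usual error estimate of both methods is governed by $F^{-1}G$, where

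$$F=\langle\Omega+M\rangle,\qquad G=|N|+|\Omega-A|.\tag{1.2}$$

Extending a construction of Dai et al. [4] for $M$-matrices, Yu, Yuan and Zhang [5] combined the NMMS method with the preconditioner $P=(p_{ij})$ given by

$$p_{ii}=1,\qquad p_{ij}=\begin{cases}|a_{ij}|/a_{jj},& j\in\mathcal K,\\ 0,& j\notin\mathcal K,\end{cases}\quad(i\ne j),\tag{1.3}$$

with $\mathcal K=\{j:q_j<0\}$. For an $M$-matrix, multiplication by $P$ is a partial Gaussian elimination with pivots selected by $q$. It preserves the solution $(z^*,w^*)$ because $q_j<0$ forces $w_j^*=0$.

For $H_+$-matrices this implication fails. If $A=\begin{pmatrix}4&1\\1&4\end{pmatrix}$ and $q=(-8,-1)^\top$, then $z^*=(2,0)^\top$ and $Pw^*=(1/4,1)^\top$. So $z^*$ does not solve LCP$(PA,Pq)$. Nor does it satisfy the fixed-point equation [5, (4.2)], which is equivalent to $\min(P\Omega z^*,Pw^*)=0$. We therefore take from [5] only the idea of letting $q$ choose the pivots.

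For linear systems, inexact elimination leads to ILU factorization, which yields a convergent splitting of every $H_+$-matrix, whatever off-diagonal entries are dropped [6, 7]. This suggests a question:

> *Can an elimination guided by $q$ be continued into an incomplete factorization that gives the LCP the error bound of linear ILU? Are the signs of $q$ enough to guide it?*

There are two obstacles. Triangular factors of $M$ do not by themselves solve LCP$(M,\cdot)$. Moreover, dropping an entry changes the problem, and may invalidate a pivot that has already been used.

We answer the first question positively for all $H_+$-matrices. Pivots are selected by a residual test and a ratio test, and the old iterate is capped before it is substituted into a dropped term. The cap keeps every earlier pivot valid. The linear error bound then holds at every step, even when some pivots lie outside the support of $z^*$ (Theorem 4.2). For Method 1.1, the answer to the second question is negative: at no fill level can a pivot order determined by $A$ and the signs of $q$ guarantee convergence (Theorem 5.3).

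The closest earlier work is of two kinds. Exact elimination guided by the right-hand side goes back to Chandrasekaran [8] for $M$-matrices and to Pang and Chandrasekaran [9], whose $n$-step vector we use in the ratio test. Radons [10] developed a related elimination for absolute value equations. Preconditioned or inexact solves, on the other hand, have been used inside active-set methods, on the linear system of a guessed support [11–13]. The convergence theories in [11, 13] concern symmetric problems, and the reduced-space method of [12] is given without one. For symmetric Laplacian matrices, Chen, Peng and Wang [14] obtained a nearly-linear-time algorithm by graph preconditioning. We know of no earlier ILU iteration for nonsymmetric $H_+$-matrix LCPs with a global error bound at the preconditioned rate.

Section 2 collects the preliminaries. Section 3 presents the method and Section 4 proves its convergence. Section 5 contains the comparison theorems, Section 6 gives examples, and Section 7 concludes.

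## 2. Preliminaries

Inequalities, absolute values, maxima and minima are taken componentwise. We write $x^+=\max(x,0)$ and $\mathbf 1=(1,\dots,1)^\top$. Vectors are restricted to smaller index sets without change of notation. Arithmetic is exact.

A $Z$-matrix has nonpositive off-diagonal entries, and an $M$-matrix is a $Z$-matrix with a nonnegative inverse. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. We call $A$ an $H_+$-matrix if its diagonal is positive and $\langle A\rangle$ is an $M$-matrix. In that case (1.1) has a unique solution $(z^*,w^*)$ for every $q$ [1]. We write

$$A=D-B,\qquad J=D^{-1}|B|,\qquad \rho_J=\rho(J)<1,$$

where $D$ is the diagonal part of $A$.

**Lemma 2.1** ([15]). *A $Z$-matrix $Y$ is an $M$-matrix if and only if $Yd>0$ for some $d>0$. In that case:*

- *if $Y=M-N$ with $M^{-1}\ge0$ and $N\ge0$, then $\rho(M^{-1}N)<1$;*
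- *every $Z$-matrix $Y'\ge Y$ is an $M$-matrix, and $Y^{-1}\ge Y'^{-1}$.*

For a matrix $C$ with $c_{pp}\neq0$, let $C/p$ be the Schur complement, with entries $c_{ij}-c_{ip}c_{pj}/c_{pp}$ for $i,j\ne p$.

A *scheme* consists of distinct pivots $p_1,\dots,p_m$, where $0\le m\le n$, and sets $E_s$ of off-diagonal positions in $R_s\times R_s$, where $R_s=\{1,\dots,n\}\setminus\{p_1,\dots,p_s\}$. Starting from $A^{(0)}=A$, we obtain $A^{(s)}$ from $A^{(s-1)}/p_s$ by *dropping*, that is, setting to zero, the entries in $E_s$. Put $N^{(s)}=A^{(s)}-A^{(s-1)}/p_s$, padded with zeros. As usual [16],

$$A=M-N,\qquad M=LU,\qquad N=\sum_{s=1}^mN^{(s)}.\tag{2.1}$$

Here $L$ is the identity with the multipliers $a^{(s-1)}_{ip_s}/a^{(s-1)}_{p_sp_s}$, $i\in R_s$, inserted in column $p_s$. The rows of $U$ are the $m$ pivot rows and the rows of $A^{(m)}$, padded with zeros. We write $M(Y)$, $N(Y)$ and so on when the same scheme is applied to another matrix $Y$.

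The next lemma is essentially in [6, 7].

**Lemma 2.2.** *Let $Y$ be a $Z$-matrix with $Yd>0$ for some $d>0$. Let $A$ have positive diagonal and satisfy $\langle A\rangle\ge Y$. Every scheme can be carried out on both matrices, and:*

1. *$Y^{(s)}$ is a $Z$-matrix with $Y^{(s)}d>0$, while $A^{(s)}$ has positive diagonal and $\langle A^{(s)}\rangle\ge Y^{(s)}$;*
2. *$L(Y)$ and $U(Y)$ are $M$-matrices, and each $N^{(s)}(Y)$ is nonnegative;*
3. *if $A$ is a $Z$-matrix, then $M(Y)^{-1}\ge M(A)^{-1}$.*

*Proof.* The matrix $Y/p$ is a $Z$-matrix, and
$$((Y/p)d)_i=(Yd)_i+|y_{ip}|(Yd)_p/y_{pp}>0.$$
Since $|a_{ip}a_{pj}|/a_{pp}\le y_{ip}y_{pj}/y_{pp}$, the matrix $A/p$ has positive diagonal and $\langle A/p\rangle\ge Y/p$. Dropping preserves these properties, so (1) follows by induction.

For (2), $L(Y)$ is a unit triangular $Z$-matrix up to reordering, $U(Y)$ is a $Z$-matrix with $U(Y)d>0$, and the dropped entries are nonpositive. For (3), the factors of $A$ are $Z$-matrices, and (1) gives $L(Y)\le L(A)$ and $U(Y)\le U(A)$. Now apply Lemma 2.1. $\square$

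A hat will mark the quantities obtained by applying a scheme to $\langle A\rangle$. By Lemmas 2.1 and 2.2,

$$\hat M^{-1}\ge0,\qquad H:=\hat M^{-1}\hat N\ge0,\qquad\rho(H)<1.\tag{2.2}$$

Thus $H$ is the iteration matrix of linear ILU for $\langle A\rangle$.

A *dropping rule* is any way of choosing the sets $E_s$. It may depend on the computed values. Two rules receive special attention.

- The *level-$\ell$ rule* [16]. An off-diagonal position starts at level $0$ if $a_{ij}\ne0$, and at level $\infty$ otherwise. Eliminating $p$ replaces $\mathrm{lev}_{ij}$ by $\min(\mathrm{lev}_{ij},\mathrm{lev}_{ip}+\mathrm{lev}_{pj}+1)$. Positions of level above $\ell$ are then dropped and reset to level $\infty$.
- The *band rule*. An off-diagonal position $(i,j)$ is kept if $a_{ij}\ne0$, or if $i$ and $j$ are consecutive among the remaining indices. All others are dropped.

## 3. The CILU method

From now on $A$ is an $H_+$-matrix, and $d>0$ satisfies $\langle A\rangle d>0$. For a strictly row diagonally dominant matrix, $d=\mathbf 1$ will do. In general, any sufficiently accurate solution of $\langle A\rangle d=\mathbf 1$ works for all $q$. We call the following iteration the complementary ILU (CILU) method.

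**Method 3.1 (CILU method).** *Choose a dropping rule and $z^0\ge0$. For $k=0,1,2,\dots$, let $z^{k+1}$ be the output $z'$ of Algorithm 1 with input $z=z^k$.*

---

**Algorithm 1.** One step of the CILU method.

**Step 0.** Compute
$$w=Az+q,\qquad\varepsilon=\max_i\frac{|\min(a_{ii}z_i,w_i)|}{(\langle A\rangle d)_i},\qquad K=\{i:z_i>\varepsilon d_i\}.$$
Set $R=\{1,\dots,n\}$, $C=A$, $r=q$ and $t=+\infty$.

**Step 1 (pivot).**
- If $K\cap R\ne\emptyset$, let $p$ be its smallest element.
- Otherwise, if $R=\emptyset$ or $r\ge0$, go to Step 4.
- Otherwise, put $h=\frac12(C+\langle C\rangle)d$, choose $p\in R$ maximizing $-r_p/h_p$, and set $t:=\min(t,-r_p/h_p)$.

**Step 2 (eliminate).** Store the equation $(Cx+r)_p=0$. Remove $p$ from $R$, set $r_i:=r_i-c_{ip}r_p/c_{pp}$ for $i\in R$, and set $C:=C/p$.

**Step 3 (drop).** Let $y=\min(z,td)$. For each position $(i,j)$ selected by the dropping rule, set $r_i:=r_i+c_{ij}y_j$ and then $c_{ij}:=0$. Return to Step 1.

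**Step 4 (substitute back).** Set $z'_i=0$ for $i\in R$. Obtain the other components of $z'$ from the stored equations, in reverse order.

---

By Lemma 2.2, $c_{pp}>0$ and $h\ge\langle C\rangle d>0$ throughout, so the algorithm is well defined.

**Remark 3.1.**

- The ratio test always selects a negative entry of the current right-hand side, so it refines the sign test in (1.3). The vector $h$ is the $n$-step vector of [9] for the current matrix.
- If nothing is dropped, then $H=0$, and Theorem 4.2 below gives $z'=z^*$. The algorithm is then an elimination variant of the direct method in [9].
- Under the level and band rules, $r_i$ and $h_i$ change only when $c_{ip}\ne0$. Keep the ratios in a heap and evaluate $y_j$ only when needed. A step then costs one incomplete factorization, one back substitution and $O(\mathrm{nnz}(A)+\mathrm{nnz}(L)\log n)$ further operations.

## 4. Convergence analysis

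We first show that back substitution produces no negative component. We then estimate the error.

Let $C$ have positive diagonal. A nonempty box $X=[\underline x,\overline x]$ with $\underline x\ge0$ *encloses* the pair $(C,r)$ if, for all $x\in X$ and all $i$,

$$x_i=\overline x_i\ \Rightarrow\ (Cx+r)_i\ge0,\qquad x_i=\underline x_i>0\ \Rightarrow\ (Cx+r)_i\le0.\tag{4.1}$$

A nonempty intersection of two enclosing boxes is again enclosing. Define

$$g_p(x)=-\frac1{c_{pp}}\Big(r_p+\sum_{j\ne p}c_{pj}x_j\Big),$$

and call $p$ *safe* for $X$ if $g_p\ge0$ on $X$. Since $(Cx+r)_p=c_{pp}(x_p-g_p(x))$ and $g_p$ does not depend on $x_p$, condition (4.1) has two consequences. An index with $\underline x_p>0$ is safe, and a safe index satisfies $g_p(X)\subset[\underline x_p,\overline x_p]$.

**Lemma 4.1.** *Suppose that $X$ encloses $(C,r)$, that $p$ is safe for $X$, and that $y\in X$. Then the box $X'$ obtained by deleting coordinate $p$ encloses the pair produced by Steps 2 and 3.*

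*Proof.* Fix $x\in X'$ and $i\ne p$. Form $\tilde x$ from $x$ by replacing $x_j$ with $y_j$ whenever $(i,j)$ is dropped, and then adjoining the coordinate $\tilde x_p=g_p(\tilde x)$. Then $\tilde x\in X$, $\tilde x_i=x_i$ and $(C\tilde x+r)_p=0$. The new pair $(C',r')$ therefore satisfies

$$(C'x+r')_i=(C\tilde x+r)_i.\tag{4.2}$$

Hence (4.1) at $\tilde x$ gives (4.1) at $x$. $\square$

The next lemma supplies two enclosing boxes. The first is a form of the familiar residual enclosure for $H_+$-matrices; compare [17, 18].

**Lemma 4.2.**

1. *With $\varepsilon$ from Step 0, the box $X=[(z-\varepsilon d)^+,\,z+\varepsilon d]$ encloses $(A,q)$. Moreover, $|w_i|\le\varepsilon(\langle A\rangle d)_i$ for $i\in K$.*
2. *Let $p$ be chosen by the ratio test, and put $\tau=-r_p/h_p$. Then $[0,\tau d]$ encloses $(C,r)$, and $p$ is safe for this box.*

*Proof.* (1) Put $\sigma=\langle A\rangle d$. The definition of $\varepsilon$ gives $w\ge-\varepsilon\sigma$. If $i\in K$, then $a_{ii}z_i>\varepsilon a_{ii}d_i\ge\varepsilon\sigma_i$. The minimum in Step 0 must then equal $w_i$, so $|w_i|\le\varepsilon\sigma_i$.

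Every $x\in X$ satisfies $|x-z|\le\varepsilon d$. If $x_i=z_i+\varepsilon d_i$, then $(Ax+q)_i\ge w_i+\varepsilon\sigma_i\ge0$. If $x_i=z_i-\varepsilon d_i>0$, then $i\in K$ and $(Ax+q)_i\le w_i-\varepsilon\sigma_i\le0$.

(2) We have $\tau>0$. The minimum of $(Cx+r)_i$ on the face $x_i=\tau d_i$ is $r_i+\tau h_i$, which is nonnegative by the choice of $p$. For $x\in[0,\tau d]$,
$$c_{pp}g_p(x)\ge\tau h_p-\tau\sum_{j\ne p}c_{pj}^+d_j=\tau(\langle C\rangle d)_p>0.\qquad\square$$

A run of Algorithm 1 determines a scheme, and hence the matrices in (2.1) and (2.2). Let $t_s$, $y^{(s)}$ and $r^{(s)}$ be the values of $t$, $y$ and $r$ after the $s$th pass through Step 3, and let $r^{(0)}=q$.

**Theorem 4.1.** *For any $z\ge0$ and any dropping rule, the output $z'$ solves*
$$\mathrm{LCP}\Big(M,\ q-\sum_{s=1}^mN^{(s)}y^{(s)}\Big).$$
*For each $s$ and each $j\in R_s$, the number $y_j^{(s)}$ lies between $z_j$ and $z'_j$.*

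*Proof.* Let $X_0'=[\underline x,\overline x]$ be the box of Lemma 4.2(1). For $1\le s\le m$, let $X_s$ be the box $[\underline x,\min(\overline x,t_sd)]$ on the index set $R_{s-1}$, and let $X_s'$ be its projection to $R_s$. Then $X_s\subset X'_{s-1}$.

Suppose that $X'_{s-1}$ encloses $(A^{(s-1)},r^{(s-1)})$, as it does for $s=1$.

- If $p_s\in K$, then $t_s=\infty$, $X_s=X'_{s-1}$, $y^{(s)}=z$ and $\underline x_{p_s}>0$.
- If $p_s\notin K$, then $\underline x=0$ on $R_{s-1}$, and $X_s$ is the intersection of $X'_{s-1}$ with the box of Lemma 4.2(2).

In both cases,

$$X_s\text{ encloses }(A^{(s-1)},r^{(s-1)}),\qquad p_s\text{ is safe for }X_s,\qquad y^{(s)}\in X_s.\tag{4.3}$$

By Lemma 4.1, $X_s'$ encloses $(A^{(s)},r^{(s)})$. So (4.3) holds for all $s$.

On $R_m$ we have $\underline x=0=z'$, whence $z'\in X_m'$. If $z'\in X_s'$, then back substitution and (4.3) give $z'\in X_s\subset X'_{s-1}$. By descending induction,

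$$z'\in X'_s\qquad(0\le s\le m).\tag{4.4}$$

In particular $z'\ge0$, and $z'_j\le t_sd_j$ for $j\in R_s$. Since $y^{(s)}_j=\min(z_j,t_sd_j)$, the second assertion follows.

Finally, let $\bar r$ consist of the constant terms of the stored equations together with $r^{(m)}$. Steps 2 and 3 say that $L\bar r=q-\sum_sN^{(s)}y^{(s)}$. The vector $Uz'+\bar r$ vanishes at the pivots and equals $r^{(m)}\ge0$ on $R_m$. Multiplication by $L$ leaves such a vector unchanged. Thus $Mz'+L\bar r$ is nonnegative and complementary to $z'$. $\square$

We now come to the main result. Let $H_k=\hat M_k^{-1}\hat N_k$ be the matrix (2.2) for the scheme used in passing from $z^k$ to $z^{k+1}$.

**Theorem 4.2.** *Let $A$ be an $H_+$-matrix, $q\in\mathbb R^n$ and $z^0\ge0$, and let the dropping rule be arbitrary. Let $v$ satisfy $v\ge|z^0-z^*|$ and $\langle A\rangle v\ge0$, as every sufficiently large multiple of $d$ does. Then the iterates of Method 3.1 satisfy*

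$$|z^k-z^*|\le H_{k-1}\cdots H_1H_0\,v\qquad(k\ge1).\tag{4.5}$$

*Proof.* Consider one step $z\mapsto z'$. Define vectors $\delta^{(s)}$ on $R_s$ by $\delta^{(0)}=0$ and

$$\delta^{(s)}_i=\delta_i^{(s-1)}+|\hat L_{ip_s}|\,\delta_{p_s}^{(s-1)}+\big(\hat N^{(s)}|y^{(s)}-z^*|\big)_i.\tag{4.6}$$

We claim that, for $x\in X'_s$ and $i\in R_s$,

$$\big|(A^{(s)}x+r^{(s)})_i-w_i^*-a_{ii}(x_i-z_i^*)\big|\le\big((D-\hat A^{(s)})|x-z^*|\big)_i+\delta_i^{(s)}.\tag{4.7}$$

Here $a_{ii}$ and $D$ always refer to the original matrix.

We first record a consequence of (4.7). Suppose that $x_i$ and $\eta=(A^{(s)}x+r^{(s)})_i$ are nonnegative and $x_i\eta=0$. Then $(x_i-z_i^*)(\eta-w_i^*)\le0$, so the left side of (4.7) is at least $a_{ii}|x_i-z_i^*|$. Cancelling this term gives

$$\big(\hat A^{(s)}|x-z^*|\big)_i\le\delta_i^{(s)}.\tag{4.8}$$

This does not require $w_i^*=0$, which is why pivots outside the support of $z^*$ are allowed.

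For $s=0$, the left side of (4.7) is $|(B(x-z^*))_i|$, and the claim holds. Assume it for $s-1$, and write $p=p_s$ and $\hat C=\hat A^{(s-1)}$. Given $x\in X_s'$ and $i\in R_s$, form $\tilde x\in X_s$ as in the proof of Lemma 4.1, which is possible by (4.3). Since $\tilde x_p\ge0$ and row $p$ has zero residual at $\tilde x$, inequality (4.8) at stage $s-1$ gives

$$|\tilde x_p-z_p^*|\le\frac1{\hat c_{pp}}\Big(\delta_p^{(s-1)}+\sum_{j\in R_s}|\hat c_{pj}|\,|\tilde x_j-z_j^*|\Big).$$

Insert this into row $i$ of (4.7) at stage $s-1$, evaluated at $\tilde x$, and use (4.2). It follows that the left side of (4.7) at stage $s$ is at most

$$\big((D-\hat C/p)|\tilde x-z^*|\big)_i+\delta_i^{(s-1)}+|\hat L_{ip}|\,\delta_p^{(s-1)}.$$

By the construction of $\tilde x$, the first term equals
$$\big((D-\hat A^{(s)})|x-z^*|\big)_i+\big(\hat N^{(s)}|y^{(s)}-z^*|\big)_i.$$
This proves (4.7).

Let $\delta\in\mathbb R^n$ have components $\delta^{(s-1)}_{p_s}$ at the pivots and $\delta^{(m)}_i$ on $R_m$. By (4.6),
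$$\hat L\delta=\sum_s\hat N^{(s)}|y^{(s)}-z^*|.$$
In view of (4.4), we may apply (4.8) with $x=z'$ to row $p_s$ at stage $s-1$, and to every row at stage $m$. This gives $\hat U|z'-z^*|\le\delta$. The inverses of $\hat L$ and $\hat U$ are nonnegative, so the second assertion of Theorem 4.1 yields

$$|z'-z^*|\le H\max\big(|z-z^*|,\,|z'-z^*|\big).\tag{4.9}$$

Now suppose $|z-z^*|\le v$ and $\langle A\rangle v\ge0$. Then $Hv=v-\hat M^{-1}\langle A\rangle v\le v$. Put $\xi=(|z'-z^*|-v)^+$. By (4.9),
$$|z'-z^*|\le Hv+H\xi\le v+H\xi,$$
so $\xi\le H\xi$. Since $H\ge0$ and $\rho(H)<1$, we get $\xi=0$, and hence $|z'-z^*|\le Hv$. Moreover,

$$\langle A\rangle Hv=\hat N\hat M^{-1}\langle A\rangle v\ge0.\tag{4.10}$$

The argument can therefore be repeated with $Hv$ in place of $v$, which proves (4.5). $\square$

The pivot order may change from step to step. The following corollary gives bounds that do not depend on it.

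**Corollary 4.1.** *In Theorem 4.2, suppose that $\hat M_k^{-1}\ge W$ for all $k$, and that $T=I-W\langle A\rangle$ is nonnegative. Then $|z^k-z^*|\le T^kv$.*

*Proof.* Let $v^0=v$ and $v^{k+1}=H_kv^k$. By (4.10), $\langle A\rangle v^k\ge0$. Hence $v^{k+1}=v^k-\hat M_k^{-1}\langle A\rangle v^k\le Tv^k$. $\square$

**Theorem 4.3.** *Under the assumptions of Theorem 4.2, Method 3.1 converges to $z^*$, and $|z^k-z^*|\le J^kv$. With the level-$\ell$ rule,*

$$|z^k-z^*|\le J^{(\ell+2)k}v,\qquad\limsup_{k\to\infty}\|z^k-z^*\|^{1/k}\le\rho_J^{\ell+2}.$$

*Proof.* Apply the scheme of one step to $Y_\tau=D-\tau|B|$, where $0\le\tau\le1$. Let $\mathcal P$ be the set of power series in $\tau$ that have nonnegative coefficients and converge on $[0,1]$. It is closed under sums and products.

Suppose that $\Phi$ has entries in $\mathcal P$, that $\Delta$ is a constant positive diagonal matrix, and that $\Delta-\Phi(1)$ is an $M$-matrix. Then the Neumann series shows that $(\Delta-\Phi)^{-1}$ has entries in $\mathcal P$. Using this for the pivots, we find by induction that $D-Y_\tau^{(s)}$ has entries in $\mathcal P$. So do $I-L(Y_\tau)$ and $D-U(Y_\tau)$, and therefore so does $M(Y_\tau)^{-1}$.

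As $\tau\to0$, every off-diagonal entry is $O(\tau)$. By induction, an entry of level $\lambda$ is $O(\tau^{\lambda+1})$, and an entry of level $\infty$ is zero. Thus $N(Y_\tau)=O(\tau^\mu)$, where $\mu=1$ in general and $\mu=\ell+2$ for the level rule. Consequently

$$M(Y_\tau)^{-1}=Y_\tau^{-1}+O(\tau^\mu)=\sum_{j<\mu}\tau^jJ^jD^{-1}+O(\tau^\mu).$$

The remaining coefficients are nonnegative, so setting $\tau=1$ gives $\hat M^{-1}\ge W:=\sum_{j<\mu}J^jD^{-1}$. Since $I-W\langle A\rangle=J^\mu$, Corollary 4.1 applies. $\square$

For a nondegenerate solution, the factorization eventually stops changing.

**Theorem 4.4.** *Use the level-$\ell$ rule, and suppose $z^*+w^*>0$. Let $S=\{i:z_i^*>0\}$, and let $M_S$ be the level-$\ell$ factorization of $A_{SS}$ in increasing order of the indices. For all sufficiently large $k$, the vector $z^k$ vanishes outside $S$, and*

$$z_S^{k+1}=z_S^k-M_S^{-1}(A_{SS}z_S^k+q_S).$$

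*Proof.* Since $z^k\to z^*$, the numbers $\varepsilon$ tend to zero. So $S\subset K$ for large $k$. Since $w_i^*>0$ outside $S$, Lemma 4.2(1) gives $K\subset S$ for large $k$.

The first $|S|$ passes then follow a fixed scheme with $y=z^k$, and the resulting $r$ is an affine function of $y$. For $y=z^*$, each of these passes preserves the identity $Cz^*+r=w^*$, so the resulting $r$ equals $w^*$ outside $S$. Hence $r>0$ for large $k$, no further pivot is taken, and $z^{k+1}$ vanishes outside $S$.

From the next step on, Theorem 4.1 gives $M_{SS}z_S^{k+1}=N_{SS}z_S^k-q_S$. The entries and levels in $S\times S$ depend only on $A_{SS}$, so $M_{SS}=M_S$. $\square$

**Remark 4.1.** The exponent $\ell+2$ is sharp. Let $\Pi$ be the cyclic shift, $(\Pi x)_i=x_{i+1}$ with indices modulo $n$. Take $A=I-\beta\Pi$, where $n=2\ell+4$ and $0<\beta<1$, and take $q=-\mathbf 1$. Renumber so that two opposite points of the cycle come last. Near $z^*$ we have $K=\{1,\dots,n\}$, and the only nonzero entries dropped are the two joining these points. Each step interchanges their errors and multiplies them by $\beta^{\ell+2}=\rho_J^{\ell+2}$.

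## 5. Comparison theorems

We compare the CILU method with the preconditioner (1.3), with the modulus-based methods, and with factorizations in a fixed order.

Let $P$ be given by (1.3) for an arbitrary set $\mathcal K$. Then $P\langle A\rangle$ is a $Z$-matrix and $P\langle A\rangle d>0$, so it is an $M$-matrix. Let $\bar D$ be its diagonal part, and put
$$\bar J=I-\bar D^{-1}P\langle A\rangle\ge0.$$
For an $M$-matrix $A$, this is the matrix $F^{-1}G$ of the modulus-based Jacobi method for LCP$(PA,Pq)$ with $\Omega=\bar D$. One level of fill attains this preconditioned bound for every $H_+$-matrix, with no restriction on $\mathcal K$.

**Theorem 5.1.** *Let the assumptions of Theorem 4.2 hold.*

1. *With the level-$\ell$ rule, $\ell\ge1$, we have $|z^k-z^*|\le\bar J^kv$ for every $\mathcal K\subset\{1,\dots,n\}$.*
2. *With the band rule, we have $|z^k-z^*|\le(\langle A_0\rangle^{-1}|A-A_0|)^kv$, where $A_0$ is the tridiagonal part of $A$.*

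*Proof.* Let $Y\ge\langle A\rangle$ be a $Z$-matrix from which the scheme drops only zeros. Then $M(Y)=Y$, and Lemma 2.2(3) gives

$$\hat M^{-1}\ge Y^{-1}.\tag{5.1}$$

(1) Fix $i$. Obtain $Y$ from $\langle A\rangle$ by keeping only the diagonal, row $i$ and column $i$. Before $i$ is used as a pivot, elimination in $Y$ creates no off-diagonal fill. Afterwards, every nonzero off-diagonal entry occupies a position $(j,j')$ with $a_{ji}a_{ij'}\ne0$, and such a position has level at most $1$. So (5.1) applies.

Direct multiplication shows that

$$(Y^{-1})_{ij}=\frac{|a_{ij}|}{\gamma_ia_{jj}}\quad(1\le j\le n),\qquad\gamma_i=a_{ii}-\sum_{j\ne i}\frac{|a_{ij}a_{ji}|}{a_{jj}}.$$

Since $0<\gamma_i\le\bar D_{ii}$, row $i$ of $\hat M^{-1}$ dominates row $i$ of $\bar D^{-1}P$. This holds for every $i$, so Corollary 4.1 applies with $W=\bar D^{-1}P$.

(2) Take $Y=\langle A_0\rangle$. In any pivot order, its Schur complements are tridiagonal on the remaining indices. So (5.1) applies, and we use Corollary 4.1 with $W=\langle A_0\rangle^{-1}$. $\square$

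**Corollary 5.1.** *An LCP with a tridiagonal $H_+$-matrix is solved exactly by one CILU step with the band rule. This takes $O(n\log n)$ arithmetic operations and comparisons, including the computation of $d$.*

*Proof.* Here $A=A_0$, and $d=\langle A\rangle^{-1}\mathbf 1$ costs $O(n)$ operations. Each pivot changes at most two rows, and hence at most two keys in the heap. $\square$

Cryer [19] gave a linear-time method for tridiagonal $M$-matrices. Pang and Han [20] obtained $O(n^2)$ for convex tridiagonal quadratic programs with bounded variables. Corollary 5.1 needs neither a sign condition on the off-diagonal entries nor symmetry.

Next we show that the level-$0$ factor is smaller than the standard modulus-based bound, whatever the splitting and the parameter matrix.

**Theorem 5.2.** *Let $A=M-N$ be any splitting of an $H_+$-matrix with $\rho_J>0$. Let $\Omega$ be positive diagonal, and suppose that $F$ in (1.2) is an $M$-matrix. Then*

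$$\rho(F^{-1}G)\ge\frac{\rho_J}{2-\rho_J}>\rho_J^2.$$

*Proof.* The second inequality is equivalent to $(1-\rho_J)^2>0$. For the first, we may assume $\rho(F^{-1}G)<1$. Take $\lambda$ with $\rho(F^{-1}G)<\lambda<1$. The vector $x=(\lambda I-F^{-1}G)^{-1}F^{-1}\mathbf 1$ is positive, and $(\lambda F-G)x=\mathbf 1$.

We have $\Omega+M=(2D-B)+(N+\Omega-D)$ and $G-|B|=|N|+|\Omega-D|\ge0$. Therefore $F\le2D-|B|+(G-|B|)$, and
$$\lambda F-G\le2\lambda D-(1+\lambda)|B|.$$
It follows that $Jx<\frac{2\lambda}{1+\lambda}x$. Hence $\rho_J<\frac{2\lambda}{1+\lambda}$, that is, $\lambda>\rho_J/(2-\rho_J)$. Let $\lambda$ decrease to $\rho(F^{-1}G)$. $\square$

Finally, we show that one cannot simply insert a precomputed ILU factorization into Method 1.1.

**Theorem 5.3.** *Let $\ell\ge0$, $n=2\ell+3$ and $2^{-1/n}<\beta<1$. Let $A=I+\beta\Pi$, a strictly diagonally dominant $H_+$-matrix. For any order of the $n$ pivots, let $A=M-N$ be the level-$\ell$ splitting. Then there is $q<0$ for which Method 1.1 is well defined but fails to converge from every $z^0\ge0$ outside one hyperplane, including $z^0=0$.*

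*Proof.* Until a nonzero entry is dropped, and while at least two indices remain, the matrix has unit diagonal and one further entry in each row. This entry joins the row index to the next remaining index on the cycle. If the arc between them has length $j$, the entry is $-(-\beta)^j$ and has level $j-1$. Each elimination merges two consecutive arcs.

When two indices remain, the two arc lengths sum to $2\ell+3$. So at that stage or earlier, an arc of length $j$ with $\ell+2\le j\le n-1$ is dropped. The other arcs form a path of total length $n-j\le\ell+1$, so no further nonzero entry is dropped. After a cyclic relabelling, $N$ therefore has the single nonzero entry $(-\beta)^j$, in position $(n,j)$.

The digraph of $M=A+N$ has exactly two cycles of length greater than one, and they intersect. They contribute $\beta^n$ and $-\beta^n$ to the principal minors containing them. Every principal minor of $M$ is thus $1$ or $1-\beta^n$. These are positive, so each subproblem has a unique solution [1].

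Choose
$$z^*=(0,1,\dots,1)^\top,\qquad w^*=(\beta/2,0,\dots,0)^\top,\qquad q=w^*-Az^*<0.$$
Put $e^k=z^k-z^*$ and $w^{k+1}=Mz^{k+1}-Nz^k+q$. Then

$$\begin{aligned}w_i^{k+1}&=w_i^*+e_i^{k+1}+\beta e_{i+1}^{k+1}\qquad(i<n),\\ w_n^{k+1}&=e_n^{k+1}+\beta e_1^{k+1}+(-\beta)^j(e_j^{k+1}-e_j^k).\end{aligned}\tag{5.2}$$

Suppose that $z^k$ converges. Its limit solves (1.1), so it is $z^*$. For large $k$, complementarity gives $e_1^{k+1}=0$ and $w_i^{k+1}=0$ for $i\ge2$. Since $n$ is odd, (5.2) yields
$$e_j^{k+1}=(-\beta)^{n-j}e_n^{k+1}=\beta^n(e_j^{k+1}-e_j^k),$$
that is,
$$e_j^{k+1}=-\frac{\beta^n}{1-\beta^n}\,e_j^k.$$
The multiplier has modulus greater than $1$. Hence $e_j^k=0$ for large $k$.

Now let $k\ge0$ be any index with $e_j^{k+1}=0$. Then $z_j^{k+1}=1$, so $w_j^{k+1}=0$ and $e_{j+1}^{k+1}=0$. Continuing forward gives $e_n^{k+1}=0$ and $w_n^{k+1}=0$. For $i<n$, both $z^{k+1}$ and $z^*$ satisfy $z_i=(-q_i-\beta z_{i+1})^+$, so going backward from $j$ gives $e_1^{k+1}=0$. The last equation in (5.2) then gives $e_j^k=0$.

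By descending induction, convergence forces $z_j^0=1$. $\square$

All the vectors $q$ in Theorem 5.3 have the same sign pattern. Thus no pivot order determined by $A$ and the signs of $q$ makes Method 1.1 with level-$\ell$ ILU convergent for all $H_+$-matrices. The theorem does not address damped or active-set modifications of that method.

## 6. Examples

The values for the CILU method below are obtained by hand or from the theorems. No machine experiments are reported.

**Example 6.1.** Let $n=3$, $A=I+0.9\,\Pi$ and $q=-(0.1,\,1,\,0.8)^\top$. The solution is $z^*=(0,\,0.28,\,0.8)^\top$. The level-$0$ factorization in the natural order gives

$$M=\begin{pmatrix}1&0.9&0\\0&1&0.9\\0.9&0.81&1\end{pmatrix}.$$

From $z^0=0$, Method 1.1 alternates forever between $(0,1,0)^\top$ and $(0.1,\,0,\,1.52)^\top$.

The CILU method with the same rule, the same start and $d=\mathbf 1$ first takes pivot $2$. It drops the entry $-0.81$ in position $(1,3)$, takes pivot $3$, and stops with $r_1=0.8$. Back substitution returns $z^*$.

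**Example 6.2.** Consider the block test matrices of [5]. The table lists the spectral radii reported there for $n=4096$, followed by the upper bounds of Theorem 4.3. The latter hold for every size and every $q$.

| Matrix in [5] | Bound on $\rho_J$ | NMSOR in [5] | PNMSOR in [5] | CILU, $\ell=0$ | CILU, $\ell=1$ |
|---|---|---|---|---|---|
| Example 6.1 | $1/2$ | 0.4210 | 0.2845 | 0.2500 | 0.1250 |
| Example 6.2 | $\sqrt3/4$ | 0.3562 | 0.2306 | 0.1875 | 0.0812 |
| Example 6.4 | $1/4$ | 0.1929 | 0.0230 | 0.0625 | 0.0157 |

These are bounds per step, and they do not compare running times. Indeed, $\ell+2$ projected Jacobi sweeps also satisfy the estimate of Theorem 4.3. The next example shows a gain that no fixed number of sweeps guarantees.

**Example 6.3.** Let $Q=\mathrm{tridiag}(-1,2,-1)\in\mathbb R^{\nu\times\nu}$, where $\nu\ge2$, and let $\eta>0$. Let $A$ have positive diagonal and
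$$\langle A\rangle=I\otimes Q+\eta\,Q\otimes I.$$
The signs of the off-diagonal entries of $A$ are arbitrary. With $c=\cos(\pi/(\nu+1))$, we have $\rho_J=c$ for all $\eta$. By Theorem 5.2, every modulus-based bound (1.2) has spectral radius at least $c/(2-c)$.

The CILU method with the band rule costs $O(n\log n)$ per step. By Theorem 5.1(2), its convergence factor is at most
$$\rho\big(\langle A_0\rangle^{-1}|A-A_0|\big)=\frac{\eta c}{\eta+1-c},$$
which tends to zero with $\eta$. For a tridiagonal matrix, such as that of the option pricing problem in [5, Example 6.3], one step is exact.

## 7. Conclusions

An elimination guided by the right-hand side can be continued into an incomplete factorization for every $H_+$-matrix LCP. The resulting method solves each subproblem by back substitution and obeys the error bound of linear ILU for the comparison matrix from the first step. It requires a vector $d>0$ with $\langle A\rangle d>0$ and, in general, a new factorization at each step. Under the level rule, the factorization is eventually constant when the solution is nondegenerate. For the classical splitting method, by contrast, no fill level guarantees convergence if the pivot order is determined by $A$ and the signs of $q$ alone.
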